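# A short correctness proof for Neighbour Search

Claude

*Autonomous unpublished manuscript*

### Pareto vertices and edges of finite discounted Markov Decision Processes with positive initial distribution

**Abstract** The Neighbour Search (NS) algorithm of Dorini and Savić constructs the Pareto vertices and Pareto edges of a Markov Decision Process (MDP) with $N$ discounted objectives, together with the actions that generate them. This paper gives a short, self-contained proof that NS and its three operations are correct. The assumptions are the original ones: finitely many states and actions, and an initial distribution that is positive at every state. No genericity or uniqueness of optimal policies is required. The classical performance difference identity gives one formula for the actions that generate any face of the performance set. Read at a known vertex, this formula justifies Edges Exploration. Read at the unknown end of an edge, it justifies Direct Neighbour Search. Read at the common end of two edges, it justifies Cross Neighbour Search. Scalarisation and connectedness, which the original argument quotes, are proved as well.

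**Keywords** Multi-objective optimization · Markov Decision Process (MDP) · Pareto set · Dynamic Programming

## 1 Introduction

The operator of a stochastic system seldom has a single cost to control, and lowering one cost usually raises another. If a policy $\pi$ incurs the vector of expected discounted costs $V(\pi)\in\mathbb R^N$, the problem

$$V_1(\pi),\dots,V_N(\pi)\to\min_\pi \tag{1}$$

is solved by describing the attainable vectors that cannot be improved in one component without worsening another. For a finite MDP these vectors form a union of faces of a polytope. The polytope is generated by exponentially many policies, so it is natural to explore it locally.

Several local descriptions are available. Wakuta [1995] characterised optimal deterministic policies by systems of linear inequalities, and Wakuta [1999] studied the policies that generate a face. Problem 1 can also be rewritten as a vector linear program in occupation measures (Novák [1989]; see Mifrani and Noll [2025] for finite horizons and Luo and Pappas [2026] for average costs). Multi-objective simplex methods then apply (Evans and Steuer [1973], Yu and Zeleny [1975], Rudloff et al. [2017]), and Dauer and Liu [1990] used reduced costs to recognise edges in the objective space. This route requires a dictionary between policies and bases, followed by a projection under which vertices and edges may collapse.

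More recently, Li et al. [2025] traversed the Pareto set by changing a policy at one state at a time. They showed that neighbouring vertices differ by one such change for almost all MDPs. Sheebaelhamd et al. [2026] showed, without that restriction, that neighbouring Pareto policies are joined by a chain of such changes.

Dorini and Savić [2009], building on Dorini et al. [2007], handle ties by working with sets of actions. Their main result is spread over their Propositions 7–9, Corollary 2 and Algorithms 3–6. For a finite discounted MDP with positive initial distribution, it says the following.

1. The Q-function of a Pareto vertex determines all the Pareto edges at that vertex, and their actions.
2. The other end of an edge, with its actions and Q-function, is obtained from one Bellman equation restricted to the actions of the edge.
3. The common end of two edges is obtained without solving a Bellman equation.
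4. Repeating these operations produces every Pareto vertex and every Pareto edge.

These statements are proved here as Propositions 5, 6, 7 and Theorem 1.

The original proof is the only one we know of all four statements. It recovers vector-valued costs from their scalarisations by rank computations, and it treats facets twice, once for polytopes and once for MDPs. It also quotes four results: the scalarisation theorem, the connectedness of the Pareto graph, the convex hull description of the performance set, and the characterisation of optimal policies. The present proof keeps the costs vector-valued. It needs no rank computations or linear programming theory, and it proves what it uses of the four quoted results.

The ingredients are classical. Identity 4 underlies policy improvement (Howard [1960]) and is known as the performance difference lemma (Kakade and Langford [2002]). Proposition 1 goes back to Arrow et al. [1953] and Isermann [1974]. Proposition 2 is the usual duality between faces and normal cones (Ziegler [1995]). Proposition 3 is in Dorini et al. [2007], and is proved here with the parametric objective of Gass and Saaty [1955]. The contribution is to reduce the three MDP operations to the single formula 7.

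Section 2 contains the three facts needed about polytopes. Section 3 treats MDPs, and section 4 compares the two arguments. All proofs are in the Appendix.

### 1.1 Notation and basic definitions

The scalar product is $\langle\cdot,\cdot\rangle$. For $B\subset\mathbb R^N$, we write $\operatorname{conv}(B)$ for its convex hull, $\operatorname{cone}(B)$ for the set of its non-negative combinations, and $B^\perp$ for its orthogonal complement.

**Definition 1** Let $S\subset\mathbb R^N$ be finite and non-empty, and let $D=\operatorname{conv}(S)$. The *faces* of $D$ are the sets

$$F^w=\arg\min_{z\in D}\langle z,w\rangle,\qquad w\in\mathbb R^N .$$

Faces of dimension 0 and 1 are *vertices* and *edges*.

The following textbook facts are used without proof.

- **(B1)** A face is the convex hull of the points of $S$ that it contains. The vertices of $D$ lying in an edge are its two endpoints. If $F^w$ and $F^{w'}$ meet, their intersection is $F^{w+w'}$.
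- **(B2)** A finitely generated cone is closed. A closed convex set and a disjoint compact convex set are strictly separated by a hyperplane.
- **(B3)** A contraction of a finite-dimensional normed space has exactly one fixed point.

## 2 Pareto sets of convex polytopes

### 2.1 The problem

**Definition 2** A point $z\in D$ is *Pareto* if no other point of $D$ is componentwise at most $z$. A face is Pareto if all its points are. The Pareto vertices and Pareto edges form the *Pareto graph*, and the endpoints of a Pareto edge are *neighbours*.

The aim is to construct this graph. Let $W=(0,\infty)^N$.

**Proposition 1** *The Pareto faces are exactly the faces $F^w$ with $w\in W$. Every Pareto point lies in one of them.*

If $w\in W$ is orthogonal to no non-zero difference of points of $S$, then $F^w$ is a single point. Almost every $w\in W$ therefore supplies a Pareto vertex from which to start.

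### 2.2 Edges Exploration

**Definition 3** The *preference set* of $B\subset D$ is $W(B)=\{w\in W\mid B\subset F^w\}$, and we write $W(s)$ for $W(\{s\})$. For a Pareto vertex $s$, a *facet* of $W(s)$ is a set $W(s)\cap H$ of dimension $N-1$, where $H$ is a hyperplane through the origin that leaves $W(s)$ on one side.

Dorini and Savić also impose $\sum_i w_i=1$. That normalisation lowers the dimension of each preference set by one, and preserves the facets and their hyperplanes.

**Proposition 2**

*a: If $F$ is a Pareto face and $s\in F$, then $W(F)=W(s)\cap(F-s)^\perp$, and this set spans $(F-s)^\perp$. Thus $\dim W(F)=N-\dim F$.*

*b: If $s$ is a Pareto vertex, then $F\mapsto W(F)$ is a bijection from the Pareto edges containing $s$ onto the facets of $W(s)$.*

Following such edges is enough to reach every Pareto vertex.

**Proposition 3** *The Pareto graph is connected.*

## 3 Pareto sets of Multi-Objective Markov Decision Processes

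### 3.1 The problem

An MDP has a finite state space $X$, finite non-empty action sets $A(x)$, transition probabilities $p(y|x,a)$, costs $g(x,a)\in\mathbb R^N$ and a discount factor $\beta\in(0,1)$. **Throughout, the initial distribution satisfies $\mu(x)>0$ for every $x\in X$.** The number of state-action pairs is $|A(X)|$.

Policies may depend on the history and may randomise, including by an initial lottery among policies (a mixture). Stationary non-randomised policies are called *deterministic*. Put

$$\nu^\pi(x,a)=\sum_{t\ge0}\beta^t\,\mathbb P^\pi_\mu(x_t=x,\ a_t=a),\qquad V(\pi)=\sum_{x,a}\nu^\pi(x,a)\,g(x,a).$$

Let $D$ be the set of performances $V(\pi)$ of all policies, and $S$ the finite set of performances of deterministic policies.

A *submodel* is obtained by replacing each $A(x)$ with a non-empty subset. Two submodels *intersect* if their action sets meet at every state.

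For $w\in\mathbb R^N$, the Bellman equation

$$v(x)=\min_{a\in A(x)}\Big[\langle g(x,a),w\rangle+\beta\sum_y p(y|x,a)\,v(y)\Big] \tag{2}$$

has a unique solution $v^w$, because its right-hand side is a contraction in the maximum norm. Let $A^w(x)$ be the set of minimising actions at this solution.

**Definition 4** For a deterministic policy $\varphi$, let $J_\varphi(x)\in\mathbb R^N$ be its expected discounted cost from the initial state $x$. Its *Q-function* and *advantage* are

$$Q_\varphi(x,a)=g(x,a)+\beta\sum_y p(y|x,a)J_\varphi(y),\qquad \Delta_\varphi(x,a)=Q_\varphi(x,a)-J_\varphi(x). \tag{3}$$

Thus $V(\varphi)=\sum_x\mu(x)J_\varphi(x)$ and $\Delta_\varphi(x,\varphi(x))=0$. We write $\varphi^{x,a}$ for the deterministic policy that uses $a$ at $x$ and agrees with $\varphi$ elsewhere.

The next statement contains everything that is needed about MDPs.

**Proposition 4** *Let $\varphi$ be deterministic and let $s=V(\varphi)$.*

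*a: For every policy $\pi$,*

$$V(\pi)-s=\sum_{x,a}\nu^\pi(x,a)\,\Delta_\varphi(x,a). \tag{4}$$

*In particular, for each pair $(x,a)$ there is a number $c>0$ such that*

$$V(\varphi^{x,a})-s=c\,\Delta_\varphi(x,a). \tag{5}$$

*b: We have $D=\operatorname{conv}(S)$. For $w\in\mathbb R^N$, the point $s$ lies in $F^w$ if and only if*

$$\langle\Delta_\varphi(x,a),w\rangle\ge0\quad\text{for all }(x,a). \tag{6}$$

*c: If $s\in F=F^w$, then $v^w=\langle J_\varphi,w\rangle$ and*

$$A^w(x)=\{a\mid\langle\Delta_\varphi(x,a),w\rangle=0\}=\{a\mid\Delta_\varphi(x,a)\in\operatorname{cone}(F-s)\}. \tag{7}$$

*A policy has its performance in $F$ if and only if it almost surely uses only these actions.*

*d: If $\psi$ is deterministic and a face $F$ contains both $s$ and $V(\psi)$, then all the vectors $J_\psi(x)-J_\varphi(x)$ and $Q_\psi(x,a)-Q_\varphi(x,a)$ lie in $\operatorname{cone}(F-s)$.*

Every face contains a point of $S$, so formula 7 shows that $A^w$ depends on $w$ only through $F=F^w$. We denote it by $A(F,\cdot)$. The resulting submodel $M(F)$ is the *Bellman submodel* of $F$.

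Since $\mu>0$, part c shows that a deterministic policy $\psi$ has $V(\psi)\in F$ exactly when $\psi(x)\in A(F,x)$ for all $x$. By part c and (B1), the performance set of $M(F)$ is $F$. In particular, $M(F)$ determines $F$.

If $s$ is a vertex, part d with $F=\{s\}$ shows that all deterministic policies attaining $s$ have the same $J$, $Q$ and $\Delta$. We denote these by $J_s$, $Q_s$ and $\Delta_s$.

### 3.2 Edges Exploration for MDPs

**Proposition 5** *Let $s$ be a Pareto vertex.*

*a: We have $A(s,x)=\{a\mid\Delta_s(x,a)=0\}$ and*

$$W(s)=\{w\in W\mid\langle\Delta_s(x,a),w\rangle\ge0\ \text{ for all }x\in X,\ a\in A(x)\setminus A(s,x)\}. \tag{8}$$

*b: Let $F$ be a Pareto edge containing $s$, and let $H$ be the hyperplane spanned by the facet $W(F)$. Then $A(s,x)\subset A(F,x)$. For $a\notin A(s,x)$, the hyperplane $H(x,a)=\Delta_s(x,a)^\perp$ satisfies*

$$a\in A(F,x)\iff H(x,a)=H\iff W(s)\cap H(x,a)=W(F). \tag{9}$$

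Besides positivity of $w$, system 8 has at most $|A(X)|-|X|$ inequalities in $N$ variables. Edges Exploration removes the redundant ones to find the facets. For each facet hyperplane $H$, it adds to $M(s)$ the actions with $H(x,a)=H$. By Propositions 2b and 5, the output is exactly the list of Bellman submodels of the Pareto edges at $s$.

### 3.3 Neighbour Detection for MDPs

Let $F=[s,u]$ be a Pareto edge. Since $M(F)\ne M(s)$, there is a pair with $\bar a\in A(F,\bar x)\setminus A(s,\bar x)$. For any such pair, call $\alpha=-\Delta_s(\bar x,\bar a)$ a *direction of $F$ at $s$*. By formula 7, it is a positive multiple of $s-u$.

**Proposition 6 (Direct Neighbour Search)** *Let $\alpha$ be a direction of the Pareto edge $F=[s,u]$ at $s$. Let $\hat v$ solve equation 2 with weight $\alpha$ and action sets $A(F,x)$. For every pair of the original MDP, put*

$$\hat Q(x,a)=\langle g(x,a),\alpha\rangle+\beta\sum_y p(y|x,a)\,\hat v(y).$$

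*Then*

$$A(u,x)=\arg\min_{a\in A(F,x)}\hat Q(x,a),\qquad Q_u=Q_s+\frac{\hat Q-\langle Q_s,\alpha\rangle}{\langle\alpha,\alpha\rangle}\,\alpha. \tag{10}$$

**Proposition 7 (Cross Neighbour Search)** *Two distinct Pareto edges $F,F'$ have a common endpoint if and only if $M(F)$ and $M(F')$ intersect. In that case write $F=[s,u]$ and $F'=[s',u]$. Let $\alpha,\alpha'$ be directions of these edges at $s,s'$, and put $\gamma=\langle\alpha',\alpha'\rangle\alpha-\langle\alpha,\alpha'\rangle\alpha'$. Then $\langle\alpha,\gamma\rangle>0$ and*

$$A(u,x)=A(F,x)\cap A(F',x),\qquad Q_u=Q_s+\frac{\langle Q_{s'}-Q_s,\gamma\rangle}{\langle\alpha,\gamma\rangle}\,\alpha. \tag{11}$$

After either operation, $J_u(x)=Q_u(x,a)$ for any $a\in A(u,x)$, and $u=\sum_x\mu(x)J_u(x)$. Given the data of the two edges, formula 11 takes $O(N|A(X)|)$ arithmetic operations. So does formula 10, once $\hat Q$ has been computed.

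*Example 1* Take two absorbing states, each with two actions of costs $(1-\beta)(1,0)$ and $(1-\beta)(0,1)$. For $\mu=(\frac12,\frac12)$, the set $D$ is the Pareto edge joining $(1,0)$ and $(0,1)$. A change at one state leads from an endpoint only to the midpoint. Thus equation 5 gives the direction of an edge, but need not give the neighbour.

For $\mu=(1,0)$, use the first action at the first state and the second action at the second state. This policy attains $s=(1,0)$, and $W(s)=\{w\in W\mid w_1\le w_2\}$. Inequalities 6, however, force $w_1=w_2$. Positivity of $\mu$ therefore cannot be dropped from Proposition 4.

### 3.4 The algorithm

The procedure below is Algorithm 6 of Dorini and Savić [2009]. For the stopping test and the update of the edge list, it follows the description in their section 2.2, from which the printed pseudo-code departs. The set $\mathcal P$ holds records of the edges that have been seen from one end only. Arithmetic is exact.

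**Algorithm 1** Neighbour Search

**Input:** An MDP, a Pareto vertex $u$, the submodel $M(u)$ and the function $Q_u$.

**Step 0** Set $\mathcal V=\mathcal E=\mathcal P=\emptyset$.

**Step 1** Add $u$ to $\mathcal V$ and store $M(u)$. Use Edges Exploration to find $M(F)$ for each Pareto edge $F$ at $u$. For each of these: IF $\mathcal P$ contains a record $(s,M(F),Q_s)$, THEN delete it and add $\{s,u\}$, labelled by $M(F)$, to $\mathcal E$; ELSE add $(u,M(F),Q_u)$ to $\mathcal P$.

**Step 2** IF $\mathcal P=\emptyset$, THEN stop.

**Step 3** IF two records have different vertices and intersecting submodels, THEN obtain $u$, $M(u)$, $Q_u$ from Proposition 7 and go to Step 1.

**Step 4** Take any record, obtain $u$, $M(u)$, $Q_u$ from Proposition 6 and go to Step 1.

**Output:** The graph $(\mathcal V,\mathcal E)$ and the stored submodels.

For almost every $w\in W$, an input is obtained by solving equation 2 and evaluating one deterministic policy with actions in $A^w$.

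**Theorem 1** *Consider a finite MDP with $N$ objectives, discount factor $\beta\in(0,1)$ and initial distribution positive at every state. For any initial Pareto vertex and any choices in Steps 3 and 4, Algorithm 1 executes Step 1 exactly once for each Pareto vertex and then stops. It returns the Pareto graph, with the Bellman submodel of every vertex and edge.*

The theorem also covers an arbitrary finite set of decisions $a$ with performances $V(a)$. Regard them as the actions of an MDP with one state and costs $(1-\beta)V(a)$. Then $\Delta_s(a)=(1-\beta)(V(a)-s)$, and Propositions 2 and 5 and Theorem 1 give the results of Dorini and Savić for general polytopes.

## 4 Summary and Conclusions

Neighbour Search has been proved correct for finite discounted MDPs with positive initial distribution, with ties of every kind allowed. Table 1 shows where the argument has become shorter. Redundancy removal and the solution of a Bellman equation are treated as subroutines, as in the original paper. The experimental observation that Cross Neighbour Search is usually applicable is not a theorem there, and is not addressed here.

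| Statement | Dorini and Savić [2009] | This paper |
|---|---|---|
| Dimension of preference sets | Two rank computations | Strict inequalities persist nearby |
| One cost-to-go per vertex | $N$ independent weights and a rank computation | Proposition 4d for a point |
| Update of $Q$ along an edge | $N-1$ independent weights and a rank computation | Proposition 4d for a segment |
| Actions of an edge | A second facet argument | Formula 7 at $s$ |
| Direct Neighbour Search | Comparison of two hyperplanes and their orientations | Formula 7 at $u$ |
| Cross Neighbour Search | An overdetermined linear system | Formula 7 at $u$ and one scalar product |
| Scalarisation, connectedness, $D=\operatorname{conv}(S)$, optimal actions | Quoted | Proved |

**Table 1** The steps of the two proofs.

## A Proofs

**Proof (Proposition 1)** If $w\in W$, a point dominating $z$ has a smaller scalar product with $w$ than $z$ has. Hence $F^w$ is Pareto.

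Now let $z$ be Pareto. Every non-zero element of $C=\operatorname{cone}(S-z)$ is a positive multiple of an element of $D-z$. So $C$ does not meet $\operatorname{conv}\{-e^1,\dots,-e^N\}$, where the $e^i$ are the coordinate vectors. By (B2), and because $C$ is a cone, there is $w$ with $\langle c,w\rangle\ge0>-w_i$ for all $c\in C$ and all $i$. Thus $w\in W$ and $z\in F^w$.

For a Pareto face $F=F^{w'}$, apply this to the average $z$ of the points of $F\cap S$. All those points must then lie in $F^w$, so $F\subset F^w$. By (B1), $F=F^{w'+\lambda w}$ for every $\lambda>0$, and $w'+\lambda w\in W$ for large $\lambda$. ∎

**Proof (Proposition 2)** *Part a.* The equality $W(F)=W(s)\cap(F-s)^\perp$ follows from Definition 3, as does

$$W(s)=\{w\in W\mid\langle z-s,w\rangle\ge0\text{ for all }z\in S\}.$$

By Proposition 1, choose $w\in W$ with $F^w=F$. The inequalities with $z\notin F$ are strict at $w$. Those with $z\in F$ are equalities throughout $(F-s)^\perp$. Hence $W(F)$ contains a neighbourhood of $w$ in that subspace, and spans it.

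*Part b.* By part a, a Pareto edge $[s,u]$ gives the facet $W(s)\cap(u-s)^\perp$. The map is injective, because Proposition 1 gives $F=\bigcap_{w\in W(F)}F^w$.

Conversely, let $G=W(s)\cap H$ be a facet, and let $w$ be an interior point of $G$ relative to $H$. For $z\in F^w$, the linear form $\langle z-s,\cdot\rangle$ is non-negative on $G$ and zero at $w$, so it vanishes on $H$. Therefore $F^w$ lies in the line $s+H^\perp$.

If $F^w=\{s\}$, all the inequalities with $z\ne s$ would be strict at $w$. Then $w$ would be interior to $W(s)$, which is impossible on $H$. So $F^w$ is a Pareto edge containing $s$ and normal to $H$. Part a gives $W(F^w)=G$. ∎

**Proof (Proposition 3)** Let $s,u$ be Pareto vertices. The pairs $(w,w')\in W^2$ with $F^w=\{s\}$ and $F^{w'}=\{u\}$ form an open set, which is non-empty by Proposition 1. For linearly independent $d,e\in S-S$, the determinant

$$\langle d,w\rangle\langle e,w'\rangle-\langle e,w\rangle\langle d,w'\rangle$$

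is a non-zero polynomial in $(w,w')$. Choose a pair in the open set at which none of these finitely many polynomials vanishes. No vector of the segment $I=[w,w']\subset W$ is then orthogonal to two independent differences. Hence every vector of $I$ defines a Pareto vertex or a Pareto edge.

As $z$ ranges over the Pareto vertices, the finitely many closed sets $I\cap W(z)$ therefore cover $I$, and two of them meet only if their vertices are neighbours. Group these sets according to whether $z$ lies in the connected component of $s$. If $u$ were outside that component, the two unions would split $I$ into disjoint non-empty closed sets. This is impossible. ∎

**Proof (Proposition 4)** Write $J,Q,\Delta$ for $J_\varphi,Q_\varphi,\Delta_\varphi$.

*Part a.* Under any policy and any initial distribution,

$$\mathbb E\,\Delta(x_t,a_t)=\mathbb E\big[g(x_t,a_t)+\beta J(x_{t+1})-J(x_t)\big].$$

Multiply by $\beta^t$ and sum over $t$. Since $J$ is bounded, the terms in $J$ telescope to $-\mathbb E J(x_0)$, which gives identity 4.

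For $\pi=\varphi^{x,a}$, all terms at states other than $x$ vanish, since $\Delta(y,\varphi(y))=0$. This gives equation 5 with $c=\nu^\pi(x,a)\ge\mu(x)>0$.

*Part b.* If $\varphi$ minimises $\langle V(\cdot),w\rangle$ among deterministic policies, equation 5 implies inequalities 6. If inequalities 6 hold, identity 4 shows that $\varphi$ is a minimiser among all policies. These three conditions are therefore equivalent.

For every $w$, some deterministic policy satisfies the first condition. Hence no point of $D$ can be strictly separated from $\operatorname{conv}(S)$, and $D\subset\operatorname{conv}(S)$ by (B2). Mixtures give the reverse inclusion.

*Part c.* Inequalities 6 and $\Delta(x,\varphi(x))=0$ say that

$$\langle J(x),w\rangle=\min_{a\in A(x)}\langle Q(x,a),w\rangle .$$

This is equation 2. It gives $v^w=\langle J,w\rangle$ and the first equality in formula 7.

If $\langle\Delta(x,a),w\rangle=0$, equation 5 gives $V(\varphi^{x,a})\in F$, and hence $\Delta(x,a)\in\operatorname{cone}(F-s)$. The converse holds because $w$ is orthogonal to $F-s$.

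Finally, identity 4 expresses $\langle V(\pi)-s,w\rangle$ as a sum of non-negative terms. The sum is zero exactly when $\nu^\pi(x,a)=0$ for all $a\notin A^w(x)$.

*Part d.* By part c and $\mu>0$, we have $\Delta(y,\psi(y))\in\operatorname{cone}(F-s)$ at every state $y$. Identity 4 was proved for any initial distribution. Applied from the initial state $x$, it writes $J_\psi(x)-J(x)$ as a non-negative combination of these vectors. The claim for $Q$ follows from

$$Q_\psi(x,a)-Q(x,a)=\beta\sum_y p(y|x,a)\,\big(J_\psi(y)-J(y)\big).\qquad∎$$

**Proof (Proposition 5)** Part a is formula 7 for the face $\{s\}$, together with Proposition 4b.

For part b, write $F=[s,u]$. By formula 7, $A(F,x)$ consists of the actions for which $\Delta_s(x,a)$ is a non-negative multiple of $u-s$. In particular, it contains $A(s,x)$. By Proposition 2a, $H=(u-s)^\perp$ and $W(F)=W(s)\cap H$. So the first condition in formula 9 implies the second, and the second implies the third.

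Assume the third, and choose $w\in W$ with $F^w=F$. Then $w\in W(F)\subset H(x,a)$, so $a\in A(F,x)$ by the first equality in formula 7. ∎

**Proof (Proposition 6)** Read formula 7 at $u$. For $a\in A(F,x)$, the vector $\Delta_u(x,a)$ is a non-negative multiple of $s-u$, and hence of $\alpha$. It is zero exactly on the non-empty subset $A(u,x)$. Consequently

$$\langle J_u(x),\alpha\rangle=\min_{a\in A(F,x)}\langle Q_u(x,a),\alpha\rangle,$$

and the set of minimisers is $A(u,x)$. By uniqueness of the solution of the Bellman equation, $\hat v=\langle J_u,\alpha\rangle$. Thus $\hat Q=\langle Q_u,\alpha\rangle$ at every pair, which proves the first formula.

By Proposition 4d, $Q_u-Q_s=t\alpha$ for a scalar function $t(x,a)$. Taking the scalar product with $\alpha$ determines $t$ and gives the second formula. ∎

**Proof (Proposition 7)** An edge contains every point of $D$ on its line, because the linear form defining the edge is constant on that line. So two distinct edges that meet are not parallel, and they meet in one point. By (B1), this point is a vertex and an endpoint of both.

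If $M(F)$ and $M(F')$ intersect, a deterministic policy belonging to both has its performance in $F\cap F'$. The edges therefore have a common endpoint.

Conversely, let $u$ be a common endpoint. The rays $\operatorname{cone}(F-u)$ and $\operatorname{cone}(F'-u)$ meet only at the origin. Formula 7, read at $u$, gives

$$A(F,x)\cap A(F',x)=\{a\mid\Delta_u(x,a)=0\}=A(u,x)\ne\emptyset .$$

By Proposition 4d, $Q_u=Q_s+t\alpha=Q_{s'}+t'\alpha'$ for scalar functions $t,t'$. We have $\langle\alpha',\gamma\rangle=0$. Also $\langle\alpha,\gamma\rangle>0$ by the Cauchy–Schwarz inequality, since $\alpha$ and $\alpha'$ are not parallel. Taking the scalar product with $\gamma$ determines $t$ and gives formula 11. ∎

**Proof (Theorem 1)** We show that the following conditions are maintained.

- $\mathcal V$ consists of Pareto vertices, each entered once with its Bellman submodel.
- $\mathcal E$ consists of the Pareto edges with both endpoints in $\mathcal V$.
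- $\mathcal P$ consists of one record for each Pareto edge with exactly one endpoint in $\mathcal V$. The record carries that endpoint and its Q-function.

They hold after Step 0. Step 1 preserves them whenever it receives a Pareto vertex $u\notin\mathcal V$ with the correct $M(u)$ and $Q_u$. Indeed, Propositions 2b and 5 give exactly the Pareto edges at $u$, and equal submodels correspond to equal edges.

Step 4 supplies such a vertex by Proposition 6. In Step 3, the two records have vertices $s\ne s'$ and belong to distinct edges. By Proposition 7, these edges have a common endpoint $u$. If $u$ were in $\mathcal V$, it would equal both $s$ and $s'$. So $u\notin\mathcal V$, the edges are $[s,u]$ and $[s',u]$, and formula 11 supplies the correct data.

Each execution of Step 1 enlarges $\mathcal V$, so the algorithm stops. At that point $\mathcal P=\emptyset$, and no Pareto edge leaves the non-empty set $\mathcal V$. By Proposition 3, $\mathcal V$ contains every Pareto vertex. Hence $\mathcal E$ contains every Pareto edge. ∎
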